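\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\dm}{\,\mathrm{d}\mu}
\newcommand{\h}{\mathcal{H}}
\newcommand{\hinv}{\tilde{\mathcal{H}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Inverse Hyperdimensional Transform:\\ a Direct Proof of the Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperdimensional transform stores a function in a long random vector. Its central guarantee, due to Dewulf, Stock and De Baets, is that the inverse transform recovers the function at a point of continuity to any accuracy, if the length scale is small and the dimensionality tends to infinity. We give a direct proof of this theorem. The recovered value is a mean of independent scalars, so one application of the law of large numbers and one of Fubini's theorem identify its limit. For bounded encodings, which is the case handled by the original argument, no auxiliary result and no exchange of a limit with an integral are needed. A short truncation covers unbounded encodings too, and gives an error bound for finite dimensionality. We also show that the quadratic rate claimed for real intervals is false in general, and we give the exact condition under which it holds.
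\end{abstract}

\noindent\textbf{Keywords:} integral transforms, hyperdimensional computing, random features, law of large numbers

\section{Introduction}

\subsection{Integral transforms}
An integral transform describes a function by its integrals against a family of basis functions. If the family is finite, then the function can in general be recovered only approximately, and the transform has to be justified by an approximation theorem. The fuzzy transform is a familiar example~\cite{perfilieva}. Many such theorems rest on the classical principle behind positive approximation operators~\cite{korovkin}: an average of a continuous function over a small neighbourhood of a point is close to its value at that point.

\subsection{Hyperdimensional computing}
Hyperdimensional computing works with random vectors that have thousands of components and are compared through inner products~\cite{kanerva}. Frady et al.~\cite{frady} used such vectors to represent functions. Dewulf, Stock and De Baets~\cite{dsd} formulated a representation of this kind as an integral transform with random basis functions, and subsequently applied it to statistical modelling~\cite{dds}. Their approximation theorem~\cite[Theorem~2]{dsd} is the result that entitles the decoding map to be called an inverse transform.

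\subsection{Further outline}
The only proof of that theorem known to us is the original one. It writes the recovered value as an integral against a random kernel, lets the kernel converge point by point, and passes this limit through the integral. Our proof integrates first, after which only a sequence of independent real numbers remains to be averaged. Viewing a random expansion as a sample mean is standard in the theory of random features~\cite{rr07,rr08}.

Sections~\ref{sec:encoding} and~\ref{sec:transform} recall the definitions. Section~\ref{sec:approx} contains the theorem and its proof. Section~\ref{sec:unbounded} treats unbounded encodings, which the definitions in~\cite{dsd} allow but the argument given there does not cover. Section~\ref{sec:rate} corrects the rate of convergence stated in~\cite[Theorem~3]{dsd}, and Section~\ref{sec:connections} compares the two proofs. All numbering of~\cite{dsd} refers to the arXiv version.

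\section{Hyperdimensional encoding}
\label{sec:encoding}
In this section, we recall the setting of~\cite{dsd}. Throughout, $(X,\mathcal{A},\mu)$ is a finite measure space and $d$ is a metric on $X$. Functions are measurable, and stochastic processes are jointly measurable in the point and the random outcome.

\begin{definition}
\label{def:encoding}
Let $\{\Phi(x)\mid x\in X\}$ be a real stochastic process with $|\Phi|\le M$ for some constant $M$. For a function $n:X\to\mathbb{R}_{>0}$, put
\[
\Delta(x):=\frac{\Phi(x)}{n(x)}\,,\qquad k(x,x'):=\E[\Delta(x)\Delta(x')]\,.
\]
Suppose that the sample functions of $\Delta$ are integrable and that
\begin{equation}
\label{eq:norm}
\int_X k(x,x')\dm(x')=1\,,\quad\text{for all }x\in X\,.
\end{equation}
If $\Delta_1,\Delta_2,\ldots$ are independent copies of $\Delta$, then $\Delta^{\varphi}:=[\Delta_1,\ldots,\Delta_D]^{\mathrm T}$ is called a \emph{normalized hyperdimensional encoding} of dimensionality $D$. We call it \emph{bounded} if $|\Delta|\le B$ for some constant $B$.
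\end{definition}

\begin{definition}
\label{def:scale}
For a family of such encodings indexed by $l>0$, with kernels $k_l$, the index is called a \emph{length scale} if $k_l(x,x')>0$ whenever $d(x,x')<l$, and $k_l(x,x')=0$ otherwise.
\end{definition}

By Eq.~\eqref{eq:norm}, the function $k_l(x,\cdot)$ is then a probability density on the open ball of radius $l$ around $x$. All objects in Definition~\ref{def:encoding}, including $M$ and $B$, may depend on $l$. We mostly omit this index.

\begin{remark}
Joint measurability is tacit in~\cite{dsd}, and the approximation theorem is false without it, by a classical observation of Doob~\cite{doob}. On $X=[0,1]$ with the Lebesgue measure, consider the paths that vanish outside a countable set. They meet every nonempty event of the product $\sigma$-algebra, since an event depends on only countably many coordinates. The law of any process can therefore be transferred to these paths. The kernel stays the same, but every integral against a sample function becomes zero.
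\end{remark}

\section{The hyperdimensional transform and its inverse}
\label{sec:transform}
In this section, we recall the two operators. The inner product on $\mathbb{R}^D$ is scaled as $\langle F,G\rangle:=\frac1D\sum_{i=1}^D F_iG_i$.

\begin{definition}
\label{def:transform}
The \emph{hyperdimensional transform} of $f\in L^2(X)$ and the \emph{inverse transform} of $F\in\mathbb{R}^D$ are given by
\[
(\h f)_i:=\int_X f\Delta_i\dm\quad(i=1,\ldots,D)\,,\qquad
(\hinv F)(x):=\langle F,\Delta^{\varphi}(x)\rangle\,.
\]
\end{definition}

Whenever we write $\h f$, it is understood that these integrals exist almost surely. For a bounded encoding this is automatic, as $L^2(X)\subset L^1(X)$.

\begin{remark}
The uniqueness theorem~\cite[Theorem~1]{dsd}, which we do not need, can be read off from this definition. It assumes that $\langle\Delta^{\varphi}(\cdot),\Delta^{\varphi}(\cdot)\rangle$ is strictly positive definite, which means that the vectors $\Delta^{\varphi}(x)$, $x\in X$, are linearly independent. Then $|X|\le D$, and singletons are measurable because $\Delta^{\varphi}$ is injective. Hence $\h f=\sum_x\mu(\{x\})f(x)\Delta^{\varphi}(x)$ determines $f$ almost everywhere.
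\end{remark}

\section{Approximation properties of the inverse transform}
\label{sec:approx}
In this section, we prove the approximation theorem. We use Fubini's theorem and the strong law of large numbers: the sample means of independent, identically distributed, integrable random variables converge almost surely to their expectation~\cite{billingsley}.

\begin{theorem}[{\cite[Theorem~2]{dsd}}]
\label{th:main}
Consider a normalized hyperdimensional encoding of $X$ with length scale $l$, and let $f\in L^2(X)$ be continuous at $x\in X$. For every $\varepsilon>0$ and every sufficiently small $l>0$, the limit $\tilde f(x):=\lim_{D\to\infty}(\hinv\h f)(x)$ exists almost surely and satisfies
\[
|f(x)-\tilde f(x)|\le\varepsilon\,.
\]
\end{theorem}

\begin{proof}
By Definition~\ref{def:transform},
\begin{equation}
\label{eq:mean}
(\hinv\h f)(x)=\frac1D\sum_{i=1}^D Z_i\,,\qquad
Z_i:=\int_X f(x')\Delta_i(x)\Delta_i(x')\dm(x')\,,
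\end{equation}
and the $Z_i$ are independent and identically distributed. For a bounded encoding, the integrand is at most $B^2|f(x')|$ in absolute value. By Fubini's theorem, $Z_1$ is then integrable and
\begin{equation}
\label{eq:expectation}
\E[Z_1]=\int_X f(x')k_l(x,x')\dm(x')\,.
\end{equation}
(For an unbounded encoding, this is Proposition~\ref{prop:unbounded} below.) The law of large numbers gives $\tilde f(x)=\E[Z_1]$ almost surely, so $\tilde f(x)$ is an average of $f$ over the ball of radius $l$ around $x$. For small $l$, all values of $f$ on this ball lie in $[f(x)-\varepsilon,f(x)+\varepsilon]$, and so does their average.
\end{proof}

\section{Extension to unbounded encodings}
\label{sec:unbounded}
In this section, we go beyond the case handled by the original argument. That argument takes $\Delta$ to be bounded because $\Phi$ is~\cite[proof of Proposition~2; see also Remark~3(iii)]{dsd}. However, the normalization function need not be bounded away from zero.

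\begin{example}
Let $X=\{1,2,\ldots\}$ with $\mu(\{j\})=4^{-j}$, and let the $\Phi(j)$ be independent uniform signs. Eq.~\eqref{eq:norm} forces $n(j)=2^{-j}$. Thus $|\Delta(j)|=2^j$, which is integrable but unbounded.
\end{example}

The normalization itself provides a substitute for boundedness. The inequality in the following proof is the classical Schur test~\cite{schur}.

\begin{proposition}
\label{prop:unbounded}
Fix a length scale $l$. Let $f\in L^2(X)$ be such that $Y:=\int_X f\Delta\dm$ exists almost surely. Then $\E[Y^2]\le\|f\|_2^2$ and, for all $x\in X$, the variable $\Delta(x)Y$ is integrable with
\[
\E[\Delta(x)Y]=\int_X f(x')k(x,x')\dm(x')\,.
\]
\end{proposition}

\begin{proof}
Put $f_j:=f\,1_{\{n\ge1/j\}}$ and $Y_j:=\int_X f_j\Delta\dm$. Since $|f_j\Delta|\le jM|f|$, Fubini's theorem gives the stated identity for $f_j$ and $Y_j$. As $k$ is non-negative, symmetric and normalized, it also gives
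\begin{align*}
\E[Y_j^2]&=\int_X\int_X f_j(y)f_j(y')k(y,y')\dm(y)\dm(y')\\
&\le\int_X\int_X\frac{f(y)^2+f(y')^2}{2}\,k(y,y')\dm(y)\dm(y')=\|f\|_2^2\,.
\end{align*}
Almost surely, $f\Delta$ is integrable and hence $Y_j\to Y$. Fatou's lemma yields $\E[Y^2]\le\|f\|_2^2$. An almost surely convergent sequence with bounded second moments converges in mean~\cite{billingsley}, and $|\Delta(x)|\le M/n(x)$. Therefore $\Delta(x)Y$ is integrable and
\[
\E[\Delta(x)Y]=\lim_{j\to\infty}\E[\Delta(x)Y_j]=\lim_{j\to\infty}\int_X f_j(x')k(x,x')\dm(x')\,.
\]
For $f\ge0$, monotone convergence gives the identity. In general, apply this case to the positive and negative parts of $f$.
\end{proof}

\begin{corollary}
Let $f$, $x$, $\varepsilon$ and $l$ be as in Theorem~\ref{th:main}. For every dimensionality $D$,
\[
\E\Big[\big((\hinv\h f)(x)-f(x)\big)^2\Big]\le\varepsilon^2+\frac{M^2\|f\|_2^2}{n(x)^2D}\,.
\]
\end{corollary}

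\begin{proof}
By Eq.~\eqref{eq:mean}, the left-hand side equals $(\E[Z_1]-f(x))^2+\operatorname{Var}(Z_1)/D$. Moreover, $\operatorname{Var}(Z_1)\le\E[\Delta(x)^2Y^2]\le M^2\|f\|_2^2/n(x)^2$.
\end{proof}

\section{Application: the speed of convergence}
\label{sec:rate}
In this section, we additionally assume that $X=[a,b]$ and $d(x,x')=|x-x'|$. According to~\cite[Theorem~3]{dsd}, every twice continuously differentiable function satisfies $\tilde f(x)=f(x)+O(l^2)$. The argument given there applies the trapezium rule to $fk_l(x,\cdot)$. This function need not be smooth, and its derivatives are not controlled as $l\to0$. The true rate is determined by the first moment
\[
m_l(x):=\int_X(x'-x)k_l(x,x')\dm(x')\,,\qquad |m_l(x)|\le l\,.
\]

\begin{theorem}
If $f$ is twice continuously differentiable, then for all $x\in[a,b]$ and $l>0$, almost surely,
\[
\big|\tilde f(x)-f(x)-m_l(x)f'(x)\big|\le\tfrac12\|f''\|_\infty\,l^2\,.
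\]
In particular, the error $\tilde f(x)-f(x)$ is always $O(l)$. It is $O(l^2)$ for all such $f$ if and only if $m_l(x)=O(l^2)$.
\end{theorem}

\begin{proof}
For $|x'-x|<l$, Taylor's formula gives
\[
|f(x')-f(x)-(x'-x)f'(x)|\le\tfrac12\|f''\|_\infty\,l^2\,.
\]
Integrate against the density $k_l(x,\cdot)$ and use Eq.~\eqref{eq:expectation}. The condition on $m_l(x)$ is necessary because the error for the identity function equals $m_l(x)$.
\end{proof}

The condition holds, for instance, if the probability measure $k_l(x,\cdot)\dm$ is symmetric about $x$. It can fail both at an endpoint and at a fixed interior point.

\begin{example}
\label{ex:counter}
Let $X=[0,1]$ with the Lebesgue measure. Take $U$ uniform on $[0,1)$ and uniform signs $\sigma_j$, all independent, and put $\Psi(x):=\sigma_{\lfloor x/l+U\rfloor}$. This uses the randomly shifted grid of~\cite{rr07}. The covariance of $\Psi$ is the probability that two points share a grid cell, namely
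\[
t(x,x')=\max\Big(0,1-\frac{|x-x'|}{l}\Big)\,.
\]
The function $w(x):=1-\frac1{2l}\int_0^1t(x,x')\,\mathrm{d}x'$ takes values in $[\frac12,1]$ and equals $\frac12$ on $[l,1-l]$.

Let $N$ be the least even integer greater than $1/l$. Divide $X$ into cells $[jh,(j+1)h)$ of length $h:=1/N<l$, the last one closed. Write $C(x)$ for the cell containing $x$, and $W(x):=\int_{C(x)}w\dm\ge h/2$. With a further independent uniform sign $\tau_C$ for each cell, define
\[
\Delta(x):=\frac{\Psi(x)}{\sqrt{2l}}+\tau_{C(x)}\frac{w(x)}{\sqrt{W(x)}}\,.
\]
This process is bounded, so it equals $\Phi/n$ with $|\Phi|\le1$ and $n$ constant. Its kernel is
\[
k_l(x,x')=\frac{t(x,x')}{2l}+1_{C(x)}(x')\frac{w(x)w(x')}{W(x)}\,.
\]
The integral over $x'$ is $(1-w(x))+w(x)=1$. The kernel is positive for $|x-x'|<l$ and zero otherwise. Definitions~\ref{def:encoding} and~\ref{def:scale} are thus satisfied.

Now let $l\le1/4$, so that $N\le1/l+2\le2/l$ and $h\ge l/2$. At the left endpoint,
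\[
m_l(0)\ge\frac1{2l}\int_0^l s\Big(1-\frac sl\Big)\,\mathrm{d}s=\frac l{12}\,.
\]
At the midpoint, the triangular term contributes nothing by symmetry. Since $N$ is even, $C(\frac12)=[\frac12,\frac12+h)$, and $w=\frac12$ on this cell. Hence
\[
m_l(\tfrac12)=\frac1{2h}\int_0^h s\,\mathrm{d}s=\frac h4\ge\frac l8\,.
\]
For $f(x)=x$, the error at both points is therefore of exact order $l$. This disproves~\cite[Theorem~3]{dsd} as stated.
\end{example}

\section{Connections with earlier arguments}
\label{sec:connections}
In this section, we first compare our proof with the original one, and then point to related results for other transforms.

\subsection{The original proof}
The proof in~\cite{dsd} identifies $\tilde f(x)$ through the random kernel $\langle\Delta^{\varphi}(x),\Delta^{\varphi}(x')\rangle$. Written out in full, this takes four steps:
\begin{itemize}
\item[(i)] the inner product is exchanged with a Bochner integral (Proposition~1 there);
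\item[(ii)] the law of large numbers is applied to the kernel, separately for each $x'$;
\item[(iii)] ``for each $x'$, almost surely'' is turned into ``almost surely, for almost every $x'$'', an application of Fubini's theorem that is left implicit;
\item[(iv)] the limit is exchanged with the integral by dominated convergence (Proposition~2 there).
\end{itemize}
Both propositions are stated for the constant function and have to be repeated with the weight $f$. For the same class of encodings, Section~\ref{sec:approx} uses Fubini's theorem once and the law of large numbers for a single scalar sequence. The random kernel, the two propositions and the family of exceptional sets all disappear.

The final averaging step is common to both proofs. The text opening~\cite[Section~5]{dsd} also observes that the limit is an expected value, although the proof there follows the route above. Our simplification is to use this observation in place of that route.

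\subsection{Other integral transforms}
Eq.~\eqref{eq:expectation} is a normalized kernel average, like the continuous fuzzy transform of Patan\`e~\cite{patane}. The Taylor expansion in Section~\ref{sec:rate} is the usual bias calculation for such averages, and a first-order bias at a boundary is well known in density estimation~\cite{berry}. Kohli et al.~\cite{kohli} find a first moment of this order near the boundary for the Gaussian kernel, normalized as in Eq.~\eqref{eq:norm}. Example~\ref{ex:counter} shows that hyperdimensional encodings admit the same effect, even in the interior.

\section{Conclusion}
We proved the approximation theorem for the inverse hyperdimensional transform by treating the recovered value as a sample mean whose expectation is a local average. This removes the auxiliary results of the original proof. With one truncation, the argument also covers unbounded encodings and bounds the error for finite dimensionality. On a real interval, the error for smooth functions is at most linear in the length scale, and a quadratic bound holds exactly when the first moment of the kernel obeys one.

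\end{document}
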